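# Closed-Form Conjugate Kernels and Infinitely Divisible Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate kernel turns kernel means and their inner products into values of an infinitely divisible density. We determine when such densities have closed forms along a whole convolution semigroup. First, the distributions of a semigroup on $\mathbb R^d$ are holonomic if and only if the gradient of its characteristic exponent is piecewise algebraic. Second, piecewise affine exponents give an elementary conjugate class that is dense among all infinitely divisible distributions. Third, we classify the semigroups whose densities are both holonomic and elementary, with no moment assumption. On $\mathbb R$ they are the Gaussian, gamma and inverse Gaussian semigroups, and those with Lévy density $T(x)/x^2$, where $T\ge0$ is a trigonometric polynomial with $T(0)>0$. For $d\ge2$, the radial ones are the Gaussian and Cauchy semigroups and, exactly when $d$ is even, the normal inverse Gaussian semigroups.

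## 1. Introduction

Let $\kappa$ be a continuous positive-definite function on $\mathbb R^d$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x-y)$. Algorithms that embed probability measures in $\mathcal H$ need the quantities
$$m_P=\kappa*P,\qquad \langle m_P,m_Q\rangle_{\mathcal H}=(\kappa*\tilde P*Q)(0),\tag{1}$$
where $\tilde P$ is the reflection of $P$.

Nishiyama and Fukumizu (2016) took $\kappa$ to be a bounded, continuous and symmetric infinitely divisible density, called a *CID kernel*, and proved that it is characteristic. If $\kappa$, $P$ and $Q$ lie in a class closed under convolution and reflection, then (1) is evaluated by updating the parameters of a density. They called such a kernel *conjugate* and this computation the *convolution trick*. They also identified its weakness: apart from a few examples, such as the Gaussian and Cauchy kernels, the resulting densities have no simple formula.

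This raises the question of which conjugate kernels have closed forms. We answer it for classes closed under convolution powers. A closed form will mean a holonomic function. This is the usual class of special functions in computer algebra, and it contains the Bessel, Whittaker and hypergeometric functions. An *elementary closed form* is a holonomic function that is also elementary.

Our first contribution is a criterion, in every dimension, for a convolution semigroup to be holonomic (Theorem 3.1).

The second is a conjugate class, the *polyhedral* distributions, with elementary densities. It approximates every CID kernel, and every instance of the convolution trick, uniformly (Theorem 3.3).

The third and main contribution is the complete list of semigroups with elementary closed forms on $\mathbb R$ (Theorem 4.1), and of the radial ones on $\mathbb R^d$ (Theorem 4.2). We assume no moments, no smoothness of the exponent, and nothing about how the formula depends on time.

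Earlier work on explicit kernel means and transition densities has concentrated on examples; see Briol et al. (2025) and Burridge et al. (2014). Two classification results are closest to ours. Daniels (1980) and Blæsild and Jensen (1985) showed that the renormalized saddlepoint approximation is exact only for the normal, gamma and inverse Gaussian families. That result concerns one prescribed formula and requires an exponential moment. Etingof et al. (2002) used formal stationary phase to constrain Fourier pairs in which each function is a single product of powers of polynomials and an exponential of a rational function. We use their formal calculus, but must allow sums, logarithms, algebraic functions and piecewise definitions. The polyhedral kernels appear only at this level of generality.

Section 2 fixes the definitions. Section 3 treats holonomic and polyhedral kernels. Section 4 proves the classification, and Section 5 draws the consequences for kernel methods.

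## 2. Preliminaries: Convolution Semigroups and Closed Forms

Let $\mathbb I(\mathbb R^d)$ denote the infinitely divisible distributions. The *exponent* of $P\in\mathbb I(\mathbb R^d)$ is the continuous function $\psi$ with $\psi(0)=0$ and $\int e^{i\langle\xi,x\rangle}P(dx)=e^{-\psi(\xi)}$. We write $P_t$ for the distribution with exponent $t\psi$, and $p_t$ for its density when it exists.

On $\mathbb R$, with Gaussian variance $A$ and Lévy measure $\nu$, the Lévy–Khintchine formula (Sato, 1999, Theorem 8.1) gives
$$\psi''=\text{the Fourier transform of }A\delta_0+x^2\nu(dx).\tag{2}$$
Trigonometric polynomials may have arbitrary real frequencies.

**Definition 2.1.** Let $W_n$ be the span of the operators $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le n$. A tempered distribution $u$ on $\mathbb R^d$ is *holonomic* if $\dim W_nu=O(n^d)$.

Sums and Fourier transforms preserve this property. For $d=1$ it means that $u$ solves a nonzero linear differential equation with polynomial coefficients.

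**Definition 2.2.** A germ is *elementary* if it lies in a field of meromorphic germs obtained from $\mathbb C(x)$ by successively adjoining finitely many algebraic elements, exponentials and logarithms. A distribution on $\mathbb R$, or a radial distribution on $\mathbb R^d$, has an *elementary closed form* if it is holonomic and has a density that, as a function of $x$ or of $r=|x|$, is analytic and elementary on each interval outside a finite set.

Examples are finite sums of products of algebraic functions and their exponentials, logarithms and complex powers. Non-holonomic formulas such as $1/\cosh x$ are outside the definition.

## 3. Holonomic Kernels and Infinitely Divisible Distributions

In this section we characterize the holonomic semigroups and construct a dense elementary subclass.

### 3.1 Holonomic Semigroups

**Theorem 3.1.** *For $P\in\mathbb I(\mathbb R^d)$ the following are equivalent.*

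*(a) $P_t$ is holonomic for every $t>0$.*

*(b) $P_t$ is holonomic for uncountably many $t$.*

*(c) There is a real polynomial $h\ne0$ such that, on each component of $\{h\neq0\}$, $\psi$ is analytic and every $\partial_j\psi$ is algebraic.*

The necessity of (c) is akin to results of Harris and Sibuya (1985) on reciprocals of holonomic functions. Sufficiency uses the method of Bernstein (1972).

*Proof.* (b)⇒(c). Let $f=e^{-t\psi}$ be holonomic. The number of operators $\xi^\alpha\partial_j^m$ in $W_n$ grows like $n^{d+1}$. Hence, for each $j$, $f$ satisfies an equation involving only $\partial_j$, with polynomial coefficients. Where the leading coefficients do not vanish, finitely many derivatives of $f$ form a vector $F$ satisfying a system $\partial_jF=A_jF$, $1\le j\le d$, with analytic coefficients. So $f$ and $\psi$ are analytic there. This defines $h$.

Fix a component and an index $j$, and write $\partial_j^me^{-t\psi}=t^mB_m(1/t,\xi)e^{-t\psi}$. Then $B_m$ is polynomial in $1/t$, and $B_m(0,\xi)=(-\partial_j\psi)^m$. For some $N$ and infinitely many $t$, the functions $\xi^\alpha B_m(1/t,\xi)$ with $|\alpha|,m\le N$ are linearly dependent. Their evaluation determinants are polynomials in $1/t$, so they vanish identically. Setting $1/t=0$ shows that $\partial_j\psi$ is algebraic.

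(c)⇒(a). There are finitely many components $U$, so it suffices to show that $1_Uf$ is holonomic, where $f=e^{-t\psi}$. The field $\mathbb C(\xi,\nabla\psi)$ is finite over $\mathbb C(\xi)$ and closed under differentiation. Choose a basis $g_1=1,\dots,g_r$ of functions analytic on $U$ and integral over $\mathbb C[\xi]$. These functions are polynomially bounded.

Choose a nonzero polynomial $q\ge0$, divisible by $h^2$, such that $q\,\partial_j(g_lf)\in\sum_m\mathbb C[\xi]g_mf$ for all $j,l$. Put $u_s=1_Uq^sf$. For real $s>n+1$, its first $n$ derivatives have no boundary terms. Therefore
$$W_nu_s\subset 1_Uq^{s-n}f\sum_m\mathbb C[\xi]_{\deg\le Cn}\,g_m ,$$
and $\dim W_nu_s\le C'n^d$.

Consider a determinant $\det\langle D_lu_s,\phi_m\rangle$ of size greater than $C'n^d$, with $D_l\in W_n$ and test functions $\phi_m$. It vanishes for large real $s$, is holomorphic for $\operatorname{Re}s>0$, and is continuous at $s=0$. So it vanishes at $s=0$, and $u_0$ is holonomic. The implication (a)⇒(b) is trivial. ∎

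### 3.2 Polyhedral Kernels

Call $P\in\mathbb I(\mathbb R^d)$ *polyhedral* if $\psi$ is affine on each cell of a finite subdivision of $\mathbb R^d$ into convex polyhedra. This class is closed under convolution, convolution powers and affine maps. Concave polygonal examples on $\mathbb R$ come from Pólya's criterion; compare Keilson and Steutel (1972).

By (2), a law in $\mathbb I(\mathbb R)$ is polyhedral exactly when
$$A=0,\qquad \nu(dx)=T(x)\,x^{-2}dx,\qquad T\ge0\text{ a trigonometric polynomial}.\tag{3}$$
In that case $\operatorname{Re}\psi(\xi)/|\xi|\to\pi T(0)$. Since $\psi$ is affine on both tails, $\operatorname{Re}\psi\to\infty$ exactly when $T(0)>0$.

**Proposition 3.2.** *If $P$ is polyhedral and $\operatorname{Re}\psi(\xi)\to\infty$ as $|\xi|\to\infty$, then*
$$p_t(x)=\sum_v R_v(t,x)\,e^{-t\psi(v)-i\langle x,v\rangle}.\tag{4}$$
*Here $v$ runs over the vertices of the cells and the $R_v$ are rational functions. The formula extends by continuity across their poles.*

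*Proof.* This is the vertex formula for exponential integrals (Brion, 1988). Piecewise affinity gives $\operatorname{Re}\psi\ge c|\xi|-C$ with $c>0$, so Fourier inversion applies. On a face $\Delta$ of positive dimension, $\ell=t\psi+i\langle x,\cdot\rangle$ is affine. For a nonzero vector $b$ parallel to $\Delta$, the divergence theorem gives
$$\int_\Delta e^{-\ell}=-\sum_F\frac{\langle b,n_F\rangle}{\partial_b\ell}\int_Fe^{-\ell},$$
where $F$ runs over the facets of $\Delta$, with outer normals $n_F$. The denominator is a nonzero linear form in $(t,x)$. Iterate down to the vertices. ∎

**Theorem 3.3.** *Polyhedral laws are weakly dense in $\mathbb I(\mathbb R^d)$. For every CID kernel $\kappa$ and all $P,Q\in\mathbb I(\mathbb R^d)$, there are polyhedral CID kernels $\kappa_n$ and polyhedral laws $P^{(n)},Q^{(n)}$ such that, uniformly on $\mathbb R^d$,*
$$\kappa_n\to\kappa,\qquad \kappa_n*P^{(n)}\to\kappa*P,\qquad \kappa_n*\tilde P^{(n)}*Q^{(n)}\to\kappa*\tilde P*Q .$$

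*Proof.* In (3), let $T$ be a Fejér kernel of period $L$, centered at $1$, with unit mass per period. Let its degree and then $L$ tend to infinity. The finite measure $T(x)dx/(1+x^2)$ converges weakly to $\delta_1/2$. The function
$$\Big(1-e^{i\xi x}+\frac{i\xi x}{1+x^2}\Big)\frac{1+x^2}{x^2}$$
is bounded and continuous in $x$, so the corresponding laws converge to a shifted Poisson law.

The closure of the polyhedral class therefore contains every compound Poisson law with finitely many jump sizes. These are dense in $\mathbb I(\mathbb R^d)$ by Sato (1999, Corollary 8.8) and discretization of the jump law.

The transform $e^{-\psi}$ of $\kappa$ is integrable, because it is nonnegative and $\kappa$ is bounded. Take polyhedral exponents $\psi_m\to\psi$. By dominated convergence, $e^{-\operatorname{Re}\psi_m-\varepsilon\|\xi\|_1}\to e^{-\psi}$ in $L^1$ as $m\to\infty$ and then $\varepsilon\to0$. A diagonal sequence defines $\kappa_n$. Multiplication by pointwise convergent characteristic functions preserves this $L^1$ convergence, and Fourier inversion gives the three limits. ∎

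## 4. Elementary Kernels and Infinitely Divisible Distributions

In this section we prove the two classification theorems.

**Theorem 4.1.** *For $P\in\mathbb I(\mathbb R)$ the following are equivalent.*

*(a) $P_t$ has an elementary closed form for every $t>0$.*

*(b) $P_t$ has an elementary closed form for uncountably many $t$.*

*(c) Up to translation and reflection, $P$ is a nondegenerate Gaussian law, a gamma law, an inverse Gaussian law (including the one-sided $\frac12$-stable law), or a law (3) with $T(0)>0$.*

**Theorem 4.2.** *Let $d\ge2$, and let $P\in\mathbb I(\mathbb R^d)$ have exponent $\varphi(|\xi|)$. Then (a) and (b) are each equivalent to $\varphi$ having one of the forms*
$$c\rho^2,\qquad c\rho,\qquad\text{or, if $d$ is even,}\quad c\big(\sqrt{\rho^2+m^2}-m\big),\qquad c,m>0 .$$

The Matérn kernels of half-integer order show that "uncountably many" cannot be replaced by "infinitely many".

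The listed laws are holonomic by Theorem 3.1, and elementary by their standard formulas or by (4). In particular, the normal inverse Gaussian density is proportional to $q^{-(d+1)/2}K_{(d+1)/2}(mq)$ with $q=\sqrt{c^2t^2+r^2}$. This is elementary for even $d$.

**From now on we assume (b).** For $d=1$ we write $\varphi=\psi$ and $\rho=\xi$. Apply Theorem 3.1, along a generic ray if $d\ge2$. It shows that $\varphi$ consists of finitely many analytic *pieces* with algebraic derivatives. Sections 4.1–4.3 determine the possible pieces. Sections 4.4 and 4.5 determine how they can be joined.

### 4.1 Split Modules

Let $K$ be an algebraically closed differential field. A finite-dimensional differential module over $K$ is *split* if it is a direct sum of modules, each of which has all its composition factors isomorphic to a single module of rank one. Collect the summands of the same type. Every submodule is then the direct sum of its intersections with these summands. Hence submodules, quotients and finite sums of split modules are split. An operator $L$ is split if $K[\partial]/K[\partial]L$ is.

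Unless stated otherwise, $K$ is the algebraic closure of $\mathbb C(x)$, with $x$ read as $r$ when $d\ge2$. Let $\mathcal U$ be the algebra generated by $x$ and $\partial$ if $d=1$, and by $|x|^2$ and $\Delta$ if $d\ge2$. It contains the Euler operator and is preserved by the Fourier transform $L\mapsto\hat L$.

The next lemma adapts the structure theory of elementary solutions in Rosenlicht and Singer (1977).

**Lemma 4.3.** *If $P_t$ has an elementary closed form, then $LP_t=0$ for some nonzero $L\in\mathcal U$ that is split as an ordinary differential operator.*

*Proof.* Let $p$ be the density on one of its intervals. It satisfies a linear differential equation over $K$. For $d\ge2$, this follows by restricting an equation in $\partial_1$ to a generic line and making an algebraic change of variable.

Let $F$ be the algebraic closure of an elementary field containing $p$. Its constants are $\mathbb C$. Each transcendental step adjoins one member of a pair $a_i,b_i$ with $a_i'/a_i=b_i'$, the other member being already present. For a derivation $\delta$, put $\omega_i(\delta)=\delta a_i/a_i-\delta b_i$. By triangularity, the $K$-derivations of $F$ have a basis $(\delta_j)$ dual to $(\omega_i)$, and their common kernel is $K$. We have $\omega_i(\partial)=0$ and
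$$\omega_i([\delta,\delta'])=\delta\,\omega_i(\delta')-\delta'\omega_i(\delta).$$
So the $\delta_j$ commute with each other and with $\partial$.

All iterated $\delta$-derivatives of $p$ solve the equation of $p$, so their complex span is finite-dimensional. Decompose it into joint generalized eigenspaces. The differential module it generates is correspondingly a direct sum of modules $M_\mu$.

Filter $M_\mu$ by the common kernels of the products of $n$ operators $\delta_j-\mu_j$, for $n=0,1,\dots$. These products embed each successive quotient in a sum of copies of the joint eigenspace of $\mu$ in $F$. That eigenspace has dimension one over $K$, since the ratio of two eigenvectors is killed by every $\delta_j$. Thus $K[\partial]p$ is split.

Let $N$ be the differential module generated by $p$ over $\mathbb C(x)$, or over $\mathbb C(r^2)$ with derivation $r\partial_r$. By Galois descent, the conjugates of the kernel of $K\otimes N\to K[\partial]p$ have zero intersection. So $K\otimes N$ embeds in a finite sum of conjugates of $K[\partial]p$, and is split.

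It follows that the least common left multiple of the minimal operators of the finitely many functions $p$ is split. After clearing denominators it lies in $\mathcal U$. It sends $P_t$ to a distribution supported on finitely many points or spheres. Multiplying it by a suitable polynomial in $x$ or $r^2$ gives $L$. ∎

**Lemma 4.4.** *Let $\Theta\neq0$ generate a split module.*

1. *Suppose $\Theta'/\Theta$ lies in a differential field $\mathcal F\supset K$. Then the minimal monic operator of $\Theta$ over $K$ is a product of factors $\partial-u$, where $u\in K$ and $u=\Theta'/\Theta+g'/g$ for some $g\in\mathcal F^\times$.*
2. *If $\Theta$ is a formal Puiseux series in $x-x_0$, or $e^{cx}$ times one in $1/x$, then the series converges.*

*Proof.* Every composition factor of a split module is isomorphic to a rank-one submodule. Here such a submodule is spanned by some $g\Theta$. Factoring the operator along a composition series gives 1.

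For 2, take $\mathcal F$ to be the field of formal Puiseux series. After removing $e^{cx}$, each factor has a regular singularity and convergent coefficients. Formal solutions of their product therefore converge. ∎

### 4.2 The Saddlepoint Series

Fix a nonlinear piece $\varphi$. On a small disc $Y$ let $\rho(y)$ solve $\varphi'(\rho(y))=y$, with $y$, $\rho(y)$ and $\varphi''(\rho(y))$ all nonzero. Put $I(y)=y\rho(y)-\varphi(\rho(y))$.

In the inversion integral set $t=1/\hbar$ and $x=(iy/\hbar,0,\dots,0)$. For a polynomial $g$, let $E[g]$ be the formal saddlepoint expansion of
$$\int g(\xi)\,e^{(y\xi_1-\psi(\xi))/\hbar}d\xi$$
at the nondegenerate critical point $(\rho(y),0,\dots,0)$. Here $\psi$ is the analytic continuation of the chosen piece. Write $E=E[1]$.

Let $\mathcal F$ be the algebraically closed field of formal Puiseux series in $\hbar$ whose coefficients are algebraic functions of $y$. Then $E\in e^{I/\hbar}\mathcal F^\times$. With $\vartheta=\hbar\partial_y$,
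$$\sigma:=\vartheta E/E=\rho(y)+O(\hbar)$$
is a power series in $\hbar$.

Formal expansions respect differentiation under the integral and integration by parts (Etingof et al., 2002, Lemma 2.3). Thus, if an operator with polynomial coefficients kills $e^{-\psi/\hbar}$, its Fourier transform kills $E$.

**Lemma 4.5.** *After shrinking $Y$, the series $E[g]/E$ converges for every $y\in Y$ and every polynomial $g$ in $\xi_1$ and $\xi_1^2+\dots+\xi_d^2$.*

*Proof.* Let $k_0\subset\mathbb C$ be a countable algebraically closed field over which $\varphi'$ is defined. Choose a time $t_0$ in (b) that is transcendental over $k_0$, and take $L$ from Lemma 4.3.

The field $\Omega$ of *convergent* Puiseux series in $\hbar$ is algebraically closed and has transcendence degree continuum over $k_0(\hbar)$. So there is a field embedding $\iota:\mathbb C\to\Omega$ that fixes $k_0$ and sends $t_0$ to $1/\hbar$. The equation $\hat Le^{-t_0\varphi}=0$ is an algebraic identity in $k_0(\rho,\varphi')\otimes_{k_0}\mathbb C$. Applying $\iota$ gives $\hat L^\iota e^{-\varphi/\hbar}=0$, and hence $L^\iota E=0$.

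Therefore $E$ generates a split module over the algebraic closure $K'$ of $\Omega(y)$ in $\mathcal F$. By Lemma 4.4, its minimal operator $M$ is a product of factors $\vartheta-u_i$, where
$$u_i=\sigma+\hbar\,\partial_yg_i/g_i=\rho(y)+O(\hbar).$$
We claim that there is only one factor.

Let $G(\rho^2,q)$ be the minimal polynomial of $q=\rho\varphi'$ over $\mathbb C(\rho^2)$. For $D=-\hbar\rho\partial_\rho$ we have $D^me^{-\varphi/\hbar}=(q^m+O(\hbar))e^{-\varphi/\hbar}$, with the factor in $\mathbb C(\rho^2,q)[\hbar]$. Cramer's rule gives an annihilator $\sum a_m(\rho^2,\hbar)D^m$ with polynomial coefficients such that
$$\sum a_m(\rho^2,0)q^m=h(\rho^2)G(\rho^2,q),\qquad h\ne0 .$$

The Fourier transform replaces $\rho^2$ by $\vartheta^2+\hbar(d-1)y^{-1}\vartheta$ and $D$ by $y\vartheta+\hbar d$. This yields an operator $B$ that kills $E$. Set $\hbar=0$ and replace $\vartheta$ by an indeterminate $\rho$. The result, the symbol of $B$, is $h(\rho^2)G(\rho^2,y\rho)$. It has $\rho(y)$ as a simple root, because $G$ is irreducible, $(\rho,y)\mapsto(\rho^2,y\rho)$ is locally invertible, and $\varphi''\neq0$.

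Division by the monic operator $M$ gives $B=B_1M$ with no negative powers of $\hbar$ in $B_1$. Symbols multiply, so $M$ has order one. Thus $\sigma\in K'$.

A formal power series that is algebraic over the ring of convergent power series is convergent (Artin, 1968). Hence $\sigma$ converges jointly in $\hbar$ and $y$ on a small polydisc. Each $E[g]/E$ is a polynomial in $\hbar$, $1/y$, $\sigma$ and the $y$-derivatives of $\sigma$. ∎

### 4.3 Monodromy and the Possible Pieces

We now write the saddlepoint series as the Laplace transform of an integral over a vanishing cycle, as in Pham (1983). Using the monodromy of such integrals as an obstruction, sensitive to the parity of the dimension, is a classical idea; see Vassiliev (2002).

We need two Riemann surfaces.

- $X$ is the compact Riemann surface of $\varphi'(\rho)$, punctured at the poles of $\rho$ and $d\varphi$.
- $Z$ is the Riemann surface of $\varphi$ as a function of $z=\rho^2$, including the algebraic branch points where $z$ and $\varphi$ are finite. It is a regular covering of a punctured compact surface. Its deck group is a countable group $\Pi\subset\mathbb C$ acting by $\varphi\mapsto\varphi+\text{constant}$.

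Fix $y\in Y$. The differential $\eta=d\varphi-y\,d\rho$ has a simple zero $o\in X$ at $\rho(y)$. Put $S=\int_o\eta=\varphi-y\rho+I(y)$. For $s\in\mathbb C$, define on $Z$
$$\xi_1=\frac{\varphi+I(y)-s}{y},\qquad H_s=z-\xi_1^2 .$$
A solution of $S=s$ gives a zero of $H_s$ at which $\rho=\xi_1$. For small $s\neq0$ there are two solutions $a_\pm(s)$ near $o$, joined by a short arc $\gamma(s)$. For a polynomial $g$, put
$$w_g(s)=\int_{\gamma(s)}g(z,\xi_1)\,H_s^{\lambda}\,dz,\qquad\lambda=\frac{d-1}2,\qquad g_0=g(\rho(y)^2,\rho(y)).$$

**Lemma 4.6.** *There is an entire function $R_g$ such that*
$$w_g(s)=g_0w_1(s)+\int_0^sR_g(s-s')w_1(s')\,ds'.\tag{5}$$
*If $g_0\ne0$, a relation of the same kind expresses $w_1$ through $w_g$.*

*Proof.* Let $\hat w_g$ be the termwise Laplace transform $\int_0^\infty e^{-s/\hbar}w_g(s)\,ds$.

For $d\ge2$, polar coordinates in $(\xi_2,\dots,\xi_d)$ show that $\hat w_g$ is a constant multiple of $e^{-I/\hbar}E[g\cdot(z-\xi_1^2)]$, with the constant independent of $g$. This is an ordinary change of variables when the phase is real with a nondegenerate minimum. It holds in general because each coefficient on either side is a universal algebraic expression in $\rho(y)$ and the Taylor coefficients of $\varphi$.

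For $d=1$, we have $y(\rho-\xi_1)=s-S$. So $w_g$ is a combination of integrals $\int_{\gamma(s)}\rho^j(s-S)^md\rho$. Their Laplace transforms are $m!\,\hbar^{m+1}e^{-I/\hbar}E[\rho^j]$.

In both cases Lemma 4.5 shows that $\hat w_g/\hat w_1=g_0+\sum_{n\ge1}r_n\hbar^n$ converges. Take $R_g(s)=\sum r_ns^{n-1}/(n-1)!$. If $g_0\neq0$, the reciprocal series also converges. ∎

By discarding countably many $y$, we may assume the following.

- **(G1)** $\varphi'$ does not take the values $\pm y$ at the punctures of $X$.
- **(G2)** If $H_s$ has a multiple zero at which $\xi_1=\rho(y)$, then $s\in\Pi$.
- **(G3)** No branch of $S$ takes a value in $\Pi$ at a zero of $\eta$ other than $o$.

To obtain (G2), choose the branch of $\rho=\sqrt z$ that equals $\xi_1$ at the multiple zero. Then $d\varphi=y\,d\rho$ there. For all but finitely many $y$, no common zero of $d\rho$ and $d\varphi$ lies over $\pm\rho(y)$, and only one branch of $d\varphi/d\rho$, for either sign of $\sqrt z$, passes through $(\rho(y),y)$. So the germ of $\varphi$ is the original one plus a constant, and this constant is $s$.

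To obtain (G3), follow another zero $o'(y)$ analytically in $y$. Each of the countably many values of $S$ there has $y$-derivative $\rho(y)-\rho(o'(y))$, which is not identically zero.

Multiple zeros of $H_s$ occur only where $z=0$ or $d\varphi=\pm y\,d\rho$. These *special points* form finitely many $\Pi$-orbits. So the set $V$ of those $s$ for which $H_s$ has a multiple zero is countable and $\Pi$-invariant. Call a piecewise smooth path in $X$ *admissible* if $S\notin V$ at its interior points. This only requires avoiding a countable subset of $X$.

**Lemma 4.7.** *Let $a_+$ follow an admissible path from $o$ to another zero of $\eta$, and let $s_1$ be the final value of $S$. Then $a_-$ continues along with it. A small turn of $s$ around $s_1$ preserves the set $\{a_+,a_-\}$. If $d$ is odd, it preserves each of the two points.*

*Proof.* *Step 1: continuation.* The length metric $|d\rho|+|d\varphi|$ on $Z$ is complete. Surround the special points by uniformly separated discs of bounded diameter. As $s$ follows the path, the zeros of $H_s$ are simple and move according to $d\varphi\mp y\,d\rho=ds$. By (G1), their speed is bounded outside the discs.

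Extend this motion to a smooth time-dependent vector field that is bounded outside the discs. Its flow exists until the end of the path and moves points a bounded distance. It transports $a_\pm$ and $\gamma(s)$ inside a compact set. So all $w_g$, and the relations of Lemma 4.6, continue to a punctured neighborhood of $s_1$.

*Step 2: the variation.* Enlarge the compact set to a relatively compact domain with no zero of $H_{s_1}$ on its boundary. Let $Q_1,\dots,Q_m$ be the multiple zeros of $H_{s_1}$ in it. Let $v_g$ be the change in $w_g$ after one turn around $s_1$. Only small coordinate discs around the $Q_i$ contribute to it.

In each disc, join the zeros of $H_s$ by a simple polygonal arc, and cut it at the zeros into subarcs $\ell$. Retracting each disc onto its arc gives
$$v_g(s)=\sum_\ell n_\ell\int_\ell g\,H_s^\lambda\,dz,\tag{6}$$
with integers $n_\ell$ independent of $g$. If $\lambda$ is an integer, the boundary of $\sum n_\ell\ell$ is the change in the formal difference $a_+-a_-$. If $\lambda$ is a half-integer, the same holds modulo $2$, because the two branches of $H_s^\lambda$ differ by a sign. It therefore suffices to prove that every $n_\ell$ is zero.

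*Step 3: the variation vanishes.* The zeros of $H_s$ near $Q_i$ are convergent Puiseux series in $s-s_1$. In any sector of bounded opening, the chain in (6) can therefore be represented by boundedly many segments within distance $O(|s-s_1|^\varepsilon)$ of the $Q_i$, for some $\varepsilon>0$. The $w_g$ are likewise bounded in such sectors, since $\lambda\ge0$. Taking the variation of (5) gives
$$v_g(s)=g_0v_1(s)+\int_{s_1}^sR_g(s-s')v_1(s')\,ds' .\tag{7}$$
The reverse relation has the same consequence when $g_0\ne0$.

By (G3), $s_1\notin\Pi$. By (G2), $\xi_1(Q_i)\ne\rho(y)$ at $s=s_1$ for every $i$. Choose a polynomial $g$ in $\xi_1$ that vanishes at all these values and has $g_0=1$. Then $v_{g^N}=O(|s-s_1|^{\varepsilon N})$ for every $N$. By the reverse relation, $v_1$ vanishes to infinite order in every sector.

By (6), the branches of $v_1$ span a finite-dimensional space. A monodromy eigenvector in this space would be a power of $s-s_1$ times a single-valued holomorphic function vanishing to infinite order, and hence zero. So $v_1=0$, and (7) gives $v_g=0$ for all $g$.

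*Step 4: conclusion.* Fix $s$ near $s_1$, and choose the arcs to avoid the $Q_i$. By the definition of $Z$, the map $(z,\xi_1)$ is injective on the union of the small punctured discs. The images of the arcs are thus disjoint, simple, piecewise smooth arcs in $\mathbb C^2$. Polynomials are uniformly dense in the continuous functions on such a set (Stolzenberg, 1966). So the measure in (6) is zero, and every $n_\ell$ vanishes. ∎

**Proposition 4.8.** *If $d$ is odd, every nonlinear piece has the form*
$$\varphi(\rho)=b+a\rho+c\,G(\rho-\rho_*),\qquad G(\zeta)\in\{\zeta^2,\ \sqrt\zeta,\ \log\zeta\},\tag{8}$$
*with complex constants. If $d$ is even, it has this form or its graph lies on a smooth conic.*

*Proof.* By (G1), the pole order of $\eta$ at each puncture is the larger of the pole orders of $d\rho$ and $d\varphi$. At least one of these orders is $2$ or more.

Suppose first that $o$ is the only zero of $\eta$. The number of zeros minus the number of poles is twice the genus minus two. So the genus is zero, and the pole orders are $(3)$ or $(2,1)$. In the first case $\rho$ and $\varphi$ are polynomials of degree at most two in a coordinate, which gives $G=\zeta^2$ or $\sqrt\zeta$. In the second case $\rho$ is a coordinate and $G=\log\zeta$.

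Suppose now that $\eta$ has another zero $o'$. Near it, $S-s_1=u^n$ for a local coordinate $u$ and some $n\ge2$. A turn of $s$ multiplies $u(a_+)$ by $e^{2\pi i/n}$. By Lemma 4.7, $d$ is even, $n=2$, and $a_-$ is the image of $a_+$ under $u\mapsto-u$.

Thus the local involution $j:a_+\mapsto a_-$ at $o$ continues to the same germ at $o'$ along every admissible path. So $j$ is single-valued and holomorphic outside a closed countable set. It satisfies $j^*\eta=\eta$, so it is $1$-Lipschitz for the complete metric $|\eta|$. It therefore extends continuously, and then holomorphically, to $X$. The extension is a nontrivial involution that fixes every zero of $\eta$, and all these zeros are simple.

The number of zeros of $\eta$ is the same for all $y$ satisfying (G1), so this argument applies to uncountably many $y$. The fixed point $o$ moves with $y$, so $X$ has infinitely many automorphisms. A compact surface with at least one puncture has this property only if it is $\mathbb C$ or $\mathbb C^\times$.

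Since $j$ has at least two fixed points, $X=\mathbb C^\times$ and $j(u)=c/u$. Then $\eta$ has exactly two zeros, and its two poles are exchanged by $j$. Both poles are therefore double. Their residues are equal and sum to zero, so they vanish. Hence $\rho$ and $\varphi$ lie in the span of $1,u,u^{-1}$, and the graph is a conic. ∎

### 4.4 Junctions on the Real Line

Let $L$ be as in Lemma 4.3. Let $\chi$ be a smooth cutoff that equals one near a junction of pieces and isolates it from the others. Then $\hat L(\chi e^{-t\psi})$ is smooth and compactly supported. Consequently, each exponential component of the expansion at infinity of the inverse transform of $\chi e^{-t\psi}$ is a formal solution of $L$. By Lemma 4.4, *these tail series converge*. We combine this with the following lemma.

**Lemma 4.9.** *Let $\varphi_1\ne\varphi_2$ be holomorphic germs in $u=\sqrt\zeta$, with algebraic derivatives and $\varphi_1(0)=\varphi_2(0)$. Suppose that, for uncountably many $t$, the function $J=e^{-t\varphi_1}-e^{-t\varphi_2}$ extends meromorphically to the $u$-plane and is $O(e^{C_t|\zeta|})$ at infinity. Then $\varphi_i=b+a_i\zeta+c_i\sqrt\zeta$.*

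*Proof.* Continuation along a loop leaves $J$ unchanged for uncountably many $t$, and hence for all $t$. Distinct exponentials in $t$ are linearly independent, so the loop leaves each $\varphi_i$ unchanged. Thus the $\varphi_i$ are rational in $u$. The identity
$$e^{-t\varphi_1}=\frac{J'+t\varphi_2'J}{t(\varphi_2'-\varphi_1')}$$
shows that $\varphi_1$ has no finite pole and has degree at most two in $u$. The same holds for $\varphi_2$. ∎

**Proof of Theorem 4.1.** Let $\xi_0$ be a junction and put $\zeta=\xi-\xi_0$. By Proposition 4.8 and continuity, the adjacent pieces $\varphi_\pm$ are power series in $\sqrt\zeta$. For $\zeta<0$ we continue the root through the lower half-plane. Call $\xi_0$ a *corner* unless the two series agree up to the sign of $\sqrt\zeta$.

At a corner, write $e^{-t\varphi_+}-e^{-t\varphi_-}=\sum d_\alpha\zeta^\alpha$. Up to a constant, the tail series as $x\to+\infty$ is
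$$e^{-i\xi_0x}\sum_\alpha d_\alpha\,\Gamma(\alpha+1)(ix)^{-\alpha-1}.\tag{9}$$
Its convergence gives $|d_\alpha|\le C^{\alpha+1}/\Gamma(\alpha+1)$. So Lemma 4.9 yields $\varphi_\pm=b+a_\pm\zeta+c_\pm\sqrt\zeta$, with $(a_+,c_+^2)\ne(a_-,c_-^2)$.

We claim that $c_+=c_-=0$. Suppose, for example, that $c_+\ne0$. The integer powers in (9) form a solution of $L$ by themselves. Apart from an exponential factor, this solution is $h_+/x_+-h_-/x_-$, where
$$x_\pm=ix+ta_\pm,\qquad\beta_\pm=t^2c_\pm^2,\qquad h_\pm=\sum_{n\ge0}\frac{n!}{(2n)!}\Big(\frac{\beta_\pm}{x_\pm}\Big)^n .$$
These functions satisfy
$$4x_\pm^2\,\frac{dh_\pm}{dx_\pm}+(2x_\pm+\beta_\pm)h_\pm=2x_\pm .\tag{10}$$

Modulo $K$, the functions $h_\pm/x_\pm$ thus satisfy different first-order equations. Applying the operator for the minus sign shows that $h_+$ belongs to the split module generated by $1$ and $h_+/x_+-h_-/x_-$. So $K+Kh_+$ is split. It has rank two, since $h_+$ has an essential singularity.

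Equation (10) also has the formal solution $\hat h=\sum_{n\ge1}e_nx_+^n$, where
$$e_1=2/\beta_+,\qquad \beta_+e_{n+1}=-(4n+2)e_n .$$
This series diverges. But $K+K\hat h$ is a quotient of $K+Kh_+$, so it is split. This contradicts Lemma 4.4 and proves the claim.

Both pieces at a corner are therefore affine. If there is a corner, it follows that all pieces are affine. Then $P$ has the form (3), and $T(0)>0$ by the Riemann–Lebesgue lemma.

If there is no corner, $\psi$ is not affine, because $P_t$ has a density. So it is a continuous branch of one formula (8) on all of $\mathbb R$. The quadratic case is Gaussian. In the other cases the symmetry $\psi(-\xi)=\overline{\psi(\xi)}$ makes $\rho_*$ purely imaginary. After a reflection, $\rho_*=-im$ with $m\ge0$.

If $m>0$, then $\psi''=C(m-i\xi)^{-2}$ or $C(m-i\xi)^{-3/2}$ with $C>0$. By (2), $P$ is a shifted gamma or inverse Gaussian law.

If $m=0$, only the square root is possible. Then $\psi=a\xi+k_\pm\sqrt{|\xi|}$ for $\pm\xi>0$, where $a$ is imaginary, $k_-=\overline{k_+}$, $k_-^2=-k_+^2$ and $\operatorname{Re}k_+\ge0$. Hence $\arg k_+=\pm\pi/4$, and $P$ is a shifted one-sided $\frac12$-stable law. ∎

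### 4.5 Radial Junctions

**Proof of Theorem 4.2.** *Step 1: regularity.* We use the Bessel representation of Schoenberg (1938). Restricting $\psi$ to a plane gives
$$\varphi(\rho)=a\rho^2+\int_0^\infty\big(1-J_0(\rho s)\big)\,\mu(ds),\qquad\int(1\wedge s^2)\,\mu(ds)<\infty .$$
For $c>0$, $s\ge1$ and small $\varepsilon$, we have
$$|J_0((c+\varepsilon)s)-J_0(cs)|\le Cs^{-1/2}\min(1,|\varepsilon|s).$$
Dominated convergence gives $\varphi(c+\varepsilon)-\varphi(c)=o(|\varepsilon|^{1/2})$. By Proposition 4.8, a piece that is singular at $c$ would have a nonzero square-root term. So every piece is holomorphic at its positive endpoints.

For $d\ge3$, restriction to $\mathbb R^3$ gives the same representation with $\sin(\rho s)/(\rho s)$ in place of $J_0(\rho s)$. It shows that $\varphi\in C^1(0,\infty)$.

*Step 2: there is only one piece.* Suppose that distinct germs $\varphi_\pm$ meet at $c>0$, and put $J=e^{-t\varphi_-}-e^{-t\varphi_+}$. On the $x_1$-axis, the inverse transform of $\chi e^{-t\psi}$ is the one-dimensional inverse transform of its integral over $(\xi_2,\dots,\xi_d)$. That integral is smooth except at $\xi_1=\pm c$. Up to a constant, its singular part at $c$ is $1_{\xi_1<c}F(\xi_1)$, where
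$$F(\rho)=\int_{\rho^2}^{c^2}J(\sqrt z)\,(z-\rho^2)^{\lambda-1}dz=(c-\rho)^\lambda h(\rho)$$
and $h$ is holomorphic at $c$. As in (9), convergence of the tail series makes $h$ entire of exponential type.

If $d$ is odd, $J$ is a constant multiple of $(\rho^{-1}\partial_\rho)^\lambda F$. By Lemma 4.9 both pieces are affine. They are distinct, which contradicts $\varphi\in C^1$.

If $d$ is even, Abel inversion makes $J$ a nonzero constant multiple of $(\rho^{-1}\partial_\rho)^{d/2}F_1$, where
$$F_1(\rho)=\int_\rho^c(c-v)^\lambda h(v)\,(v^2-\rho^2)^{-1/2}\,v\,dv .$$
Continue $\rho$ through the upper half-plane to a neighborhood of $-c$, and turn once around $-c$. The branch point $v=-\rho$ then circles the endpoint $v=c$. Both have half-integer exponents, so the contour gains a closed loop around the pair. This adds a nonzero multiple of the original germ $F_1(-\rho)$, which is holomorphic at $\rho=-c$.

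Hence $n$ turns add $nC\,J(-\rho)$ to $J$, with $C\ne0$. On the other hand, $\varphi_\pm'$ are algebraic, so a fixed number of turns multiplies each $e^{-t\varphi_\pm}$ by a constant. A difference of two geometric progressions cannot be a nonconstant arithmetic progression. This is a contradiction.

*Step 3: the origin.* By Proposition 4.8, $\varphi$ is a power series in $\sqrt\rho$ at $0$.

Suppose it is a series in $\rho^2$. The square-root and logarithmic forms in (8) are not even. So the graph lies on a conic symmetric in $\rho$, namely $\rho^2=\alpha\varphi^2+\beta\varphi$. Since $\varphi\geq0$ is analytic at $0$ and defined for all $\rho>0$, we have $\beta>0$ and $\alpha\ge0$. The case $\alpha=0$ is Gaussian. The case $\alpha>0$ is normal inverse Gaussian. It is not of the form (8), so it requires $d$ to be even.

Otherwise, write $e^{-t\varphi}=\sum c_\alpha\rho^\alpha$. Up to a constant, the tail series produced by the origin is
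$$\sum_\alpha c_\alpha\,\frac{2^\alpha\,\Gamma((\alpha+d)/2)}{\Gamma(-\alpha/2)}\,r^{-\alpha-d}.$$
Its convergence gives $|c_\alpha|\le C^{\alpha+1}/\Gamma(\alpha+1)$ for $\alpha\notin2\mathbb Z$. Apply Lemma 4.9 to $\varphi(\rho)$ and $\varphi(e^{i\pi}\rho)$. It yields $\varphi=a\rho+b\sqrt\rho$, and $a,b\ge0$ because $\varphi\ge0$.

If $b>0$, the positive measure $e^{ta\xi_1-t\varphi(|\xi|)}d\xi$ has all moments, but $e^{\varepsilon\xi_1}$ is not integrable for any $\varepsilon>0$. Its moment series in $\xi_1$ therefore diverges. Up to normalization, this series is the boundary Taylor series of $p_t(r)$ at $r=ita$, which is a formal solution of $L$. This contradicts Lemma 4.4. So $b=0$ and $P$ is Cauchy. ∎

## 5. Connection to Machine Learning

Consider a class that is closed under convolution powers and whose kernels have elementary closed forms.

- **On $\mathbb R$**, Theorem 4.1 shows that each of its CID kernels is Gaussian or polyhedral. Only the Gaussian ones have a finite first moment.
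- **On $\mathbb R^d$, $d\ge2$**, Theorem 4.2 shows that each radial kernel in the class is Gaussian, Cauchy, or normal inverse Gaussian with $d$ even. A linear change of variables extends this to elliptical kernels. All three families occur among the examples of Nishiyama and Fukumizu (2016), so their examples already exhaust the elliptical case.
- **Without ellipticity** there is no such scarcity. By Theorem 3.3, both quantities in (1) can be approximated uniformly by instances of (4), for every CID kernel and all infinitely divisible $P$ and $Q$. The number of vertices can grow exponentially with $d$, so the formula is most useful in low dimension.

**Example 5.1.** The Lévy density $(2-\cos x)/(\pi x^2)$ has exponent $\min(2|\xi|,1+|\xi|)$. It gives the characteristic kernels
$$\kappa_t(x)=\frac1\pi\operatorname{Re}\left[\frac{1-e^{-2t-ix}}{2t+ix}+\frac{e^{-2t-ix}}{t+ix}\right],\qquad\kappa_s*\kappa_t=\kappa_{s+t}.$$

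## 6. Conclusion

We characterized the holonomic convolution semigroups on $\mathbb R^d$, constructed a dense conjugate class with elementary densities, and listed all univariate and all radial semigroups with elementary closed forms. Two questions are not settled here. One is the classification of non-radial elementary semigroups for $d\ge2$. The other is whether elementary formulas that are not holonomic add any semigroup to our lists.
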